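# Sharp Dimension Limits for Kernel Change Detection and Support Recovery in Spatially Indexed Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Liang and Zou (2025) proposed a kernel CUSUM test and a support recovery rule, fSDA, for $n$ years of curves observed at $p$ sites. They calibrate the test for fixed $p$ and state false discovery rate (FDR) control for $\log p=o(n^{1/4})$. We determine how far these ranges extend, as a function of the number $m$ of sites in the kernel window. Our model is weakly separable, with finitely many independent score fields that are bounded, skewed, nonnegative finite moving averages on a lattice.

Suppose that signals are strong and sparse, and that the estimated change point stays away from the middle and the ends of the record. Let $\log p\asymp n^\zeta$ and $m\asymp n^\eta$, with $0<\zeta<1$ and $0\le\eta\le3$. The false discovery proportion of fSDA tends to its nominal level when $\zeta$ is below
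$$\max\{1/3,\ \min((1+\eta)/3,\ 3-\eta)\},$$
and to one when $\zeta$ is above it. For a single score field we find the exact limit on the boundary. An example meeting all the other assumptions of the original theorem loses FDR control at $\log p\asymp n^{1/3}$.

For independent sites, known eigenfunctions and correlations, and $m=o(p)$, the sum-type test keeps its level exactly when $p=o\{\min(mn^2,n^6/m)\}$. In both problems wide windows fail because of a bias of order $n^{-3/2}$, which circular differencing removes.

## 1. Introduction

### 1.1 Motivation and Background

Environmental records often provide one curve per year at each of many sites. Song, Liang and Zou (2025), hereafter SLZ, treat a change in the mean of such data in two stages. The first tests for a change with a kernel-weighted quadratic form in studentized CUSUM statistics. The second, fSDA, selects the affected sites. It multiplies the statistic of a site in the odd years by a kernel average of its neighbors' statistics in the even years, and uses the negative products to estimate the number of false discoveries.

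Sites are easier to add than years, so the permitted growth of $p$ is a basic property of the method. Theorem 3.1 of SLZ keeps $p$ fixed, and their Theorem 4.1 requires $\log p=o(n^{1/4})$. The kernel appears there as a device for gaining power. We show that it also determines how many sites each stage can handle, and that its effect is not monotone.

### 1.2 Challenges and Connections to Existing Works

The closest results concern large-scale $t$-tests. With skewed data, normal calibration is accurate for $\log p=o(n^{1/3})$, and bootstrap calibration for $\log p=o(n^{1/2})$ under light tails (Fan, Hall and Yao, 2007). Liu and Shao (2014) proved the corresponding results for the Benjamini–Hochberg procedure, including a phase transition at $n^{1/3}$. For sums of squared studentized statistics, estimated variances are known to cause trouble when $p$ reaches $n^2$ (Feng et al., 2015).

The fSDA threshold comes from Barber and Candès (2015). Its use with sample splitting follows Du et al. (2023) and Chen et al. (2023). Zou et al. (2020) observed that the first-order skewness term cancels in a product of two half-sample $t$-statistics. Our formula for the limiting error describes where that cancellation ends, and extends it to halves treated differently. Zhang (2026) shows that such thresholds can fail under dependence. The failures below occur even with independent sites.

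Two difficulties are specific to the SLZ statistics. Their denominator is built from successive differences, so the usual expansions for Student's statistic do not apply directly. Moreover, studentization precedes smoothing. An error that is negligible at one site can accumulate over the window, and it must be tracked at tail probabilities almost as small as $e^{-n}$.

### 1.3 Our Contributions

All results are for the model of Section 2. Those on support recovery also use the design, signal and change-point assumptions of Section 4.3.

- We locate the boundary between asymptotic FDR control and complete failure of fSDA. With $m\asymp n^2$, control holds at $\log p\asymp n^\zeta$ for every $0<\zeta<1$. This passes both the $n^{1/3}$ and $n^{1/2}$ ranges without resampling.
- For one score field, we show that the false discovery proportion approaches $\min\{1,\alpha\cosh(a_n+b_n)/\cosh(a_n-b_n)\}$, with explicit $a_n$ and $b_n$.
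- We show that the dimension condition of SLZ cannot be relaxed to $\log p=O(n^{1/3})$. The example uses their own estimators of the eigenfunction, the variances and the change point.
- For independent sites and known eigenfunctions and correlations, we find the limiting size of the sum-type test. No window with $m=o(p)$ keeps the level when $p$ reaches order $n^4$.

### 1.4 Organization

Section 2 gives the model, Section 3 treats detection, and Section 4 treats support recovery. Appendix A states the main lemmas and Appendix B proves the theorems. Appendix C quotes the classical tools, and Appendix D proves the lemmas.

### 1.5 Notations

We write $\Phi$ for the standard normal distribution function, $\bar\Phi=1-\Phi$ and $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$, with $\alpha\in(0,1)$ fixed. For arrays on $\mathbb Z^d$, $*$ is convolution and $\|\cdot\|_q$ is the $l_q$ norm. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_{\rm se}$ is the sub-exponential norm of a random variable. Positive constants $c,C$ do not depend on $n,p,m$. Limits are taken as $n\to\infty$.

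## 2. The model and the studentized CUSUM statistic

For years $i\le n$ and sites $\mathbf s_1,\dots,\mathbf s_p$, let
$$X_i(\mathbf s_j;t)=\mu_0(\mathbf s_j;t)+\sum_{r=1}^R\lambda_r^{1/2}\{\delta_{jr}\mathbb I(i>\tau^*)+Z_{ir}(\mathbf s_j)\}\psi_r(t).$$
Here $R$ and $\lambda_1>\dots>\lambda_R>0$ are fixed, and the $\psi_r$ are orthonormal. Put $\delta_j=(\delta_{j1},\dots,\delta_{jR})$, $\mathcal A=\{j:\delta_j\ne0\}$ and $p_1=|\mathcal A|$. Sites outside $\mathcal A$ are called null.

**Assumption 2.1 (Scores).** The fields $Z_{ir}$ are independent over $(i,r)$ and identically distributed over $i$. They are uniformly bounded, with mean zero and variance one. The null sites are distinct points of $\mathbb Z^d$, on which
$$Z_{ir}(\mathbf s)=\sum_{l\in\mathbb Z^d}f_r(\mathbf s-l)\,e_{ir}(l).$$
Each $f_r\ge0$ is fixed and finitely supported, with $\|f_r\|_2=1$. The $e_{ir}(l)$ are independent. Their law depends only on $r$, is bounded, and has mean zero, variance one and third moment $\kappa_r\ne0$.

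Since $f_r$ may vary with $r$, the model is weakly separable but need not be separable.

For a series $x_1,\dots,x_N$ and $1\le k<N$, the statistic of SLZ is
$$\frac{N^{-1/2}\big\{\sum_{i\le k}x_i-(k/N)\sum_{i\le N}x_i\big\}}{\big\{\sum_{i<N}(x_{i+1}-x_i)^2/(2N-2)\big\}^{1/2}},\tag{2.1}$$
with $0/0=0$. Let $\hat\eta_{k,r}(\mathbf s_j)$ be (2.1) applied to $x_i=\langle X_i(\mathbf s_j;\cdot),\hat\psi_r\rangle$. The $\hat\psi_r$ are the eigenfunctions of the difference-based covariance estimator, averaged over sites. We use all $R$ components and a deterministic bandwidth $h$.

## 3. Dimension limit for change-point detection

Let $\mathbf K$ have entries $K_{jk}=K_h(\mathbf s_j-\mathbf s_k)/K_h(0)$, for a symmetric kernel $K_h$. Up to a constant factor, the statistics of SLZ are
$$Q_h(\tau)=\sum_{r}\sum_{j,k}K_{jk}\,\hat\eta_{\tau,r}(\mathbf s_j)\hat\eta_{\tau,r}(\mathbf s_k),\qquad Q_h^{sum}=\frac1n\sum_{\tau<n}Q_h(\tau).$$
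For independent sites, their reference law for $Q_h^{sum}$ is that of
$$Q^*=\sum_r\sum_{j,k}K_{jk}\int_0^1B_{jr}(x)B_{kr}(x)\,dx,$$
where the $B_{jr}$ are independent Brownian bridges. Let $q^*$ be its $(1-\alpha)$-quantile.

**Theorem 3.1.** *Let Assumption 2.1 hold with $\mathcal A=\emptyset$ and each $f_r$ a point mass. Take $\hat\psi_r=\pm\psi_r$, which is automatic if $R=1$. Suppose that $0\le K_{jk}\le1$, that the row sums of $\mathbf K$ are at most $Cm$, and that $\|\mathbf K\|_F^2\ge cpm$. If $1\le m=o(p)$ and $\log p=o(n)$, then*
$$\Pr(Q_h^{sum}>q^*)=\Phi(d_n-z_{1-\alpha})+o(1),$$
*where*
$$d_n=\frac{\sqrt{45/R}}{\|\mathbf K\|_F}\Big\{\frac{Rp}{2n}+\frac{\sum_{j,k}K_{jk}}{48n^3}\sum_r\kappa_r^2\Big\}\asymp\Big(\frac{p}{mn^2}\Big)^{1/2}+\Big(\frac{pm}{n^6}\Big)^{1/2}.$$
*In particular, the size tends to $\alpha$ if and only if $p=o\{\min(mn^2,n^6/m)\}$.*

The widest range is $p=o(n^4)$, attained at $m\asymp n^2$.

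## 4. Dimension limit for support recovery

### 4.1 The ranking statistics and the threshold

Let $n=2N$ and let $\hat\tau$ be a change-point estimate. Compute $\hat\eta^O_r$ from the odd years at $k=\lceil\hat\tau/2\rceil$, and $\hat\eta^E_r$ from the even years at $k=\lfloor\hat\tau/2\rfloor$. Eigenfunctions are estimated on each half, with signs chosen so that $\langle\hat\psi_r^O,\hat\psi_r^E\rangle\ge0$. For a nonnegative kernel, fSDA sets
$$W_j=\sum_r\hat\eta_r^O(\mathbf s_j)\sum_kw_{jk}\hat\eta_r^E(\mathbf s_k),\qquad w_{jk}=\frac{K_{jk}}{\sum_{k'}K_{jk'}}.$$
It reports $\mathcal M=\{j:W_j\ge L\}$, where
$$L=\inf\Big\{u>0:\frac{1+\#\{j:W_j\le-u\}}{\#\{j:W_j\ge u\}\vee1}\le\alpha\Big\}.\tag{4.1}$$
Write $\mathrm{FDP}=|\mathcal M\setminus\mathcal A|/(|\mathcal M|\vee1)$ and $\mathrm{TDP}=|\mathcal M\cap\mathcal A|/p_1$. The FDR is the expectation of the FDP.

### 4.2 An intuitive explanation

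This subsection is heuristic. Put $\ell=\log(p/p_1)$. A null product reaches the threshold when both standardized factors are near $\pm\sqrt\ell$. Suppose the odds of a positive sign at that depth are $e^{2a}$ for the first factor and $e^{2b}$ for the second. The odds of a positive product are then
$$\frac{\cosh(a+b)}{\cosh(a-b)}=\frac{1+\tanh a\tanh b}{1-\tanh a\tanh b}.\tag{4.2}$$
Thus one symmetric factor suffices, however asymmetric the other is.

Skewness gives $a\asymp(\ell^3/n)^{1/2}$. Averaging over $m$ sites divides this by $\sqrt m$. However, the first and last years have half weight in the denominator of (2.1), which gives that statistic a mean of order $n^{-3/2}$. Averaging multiplies the standardized mean by $\sqrt m$, and so adds $(m\ell/n^3)^{1/2}$ to $b$. The two contributions have the same sign and cannot cancel.

### 4.3 Theoretical property

**Assumption 4.1 (Sizes).** For some $\nu\in(0,1/2)$, we have $\ell=\log(p/p_1)\ge n^\nu$, $\log p_1\ge n^\nu$ and $\log p\le n^{1-\nu}$.

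**Assumption 4.2 (Window).** Let $1\le m\le Cn^3$. There is a symmetric probability array $w$ on $\mathbb Z^d$ with at most $Cm$ nonzero entries, each at most $C/m$. All but $o(p_1)$ null sites $j$ are *regular*: their window contains only null sites, with weights $w_{jk}=w(\mathbf s_k-\mathbf s_j)$.

**Assumption 4.3 (Signals).** The $\delta_j$ are uniformly bounded and $\tau^*/n\to\theta_0\in(0,1)$. Uniformly over all but $o(p_1)$ sites $j\in\mathcal A$,
$$n\|\delta_j\|^2/\log p\to\infty,\qquad\max_{k:w_{jk}>0}n\|\delta_k-\delta_j\|^2=O(\log p).$$

**Assumption 4.4 (Change-point estimate).** We have $\hat\tau/n\to\theta$ in probability, where $\theta\in(0,1)$ and $\theta\ne1/2$. The estimate may depend on all the data.

Assumption 4.3 is modeled on the signal and bandwidth conditions of SLZ. Define
$$\chi_n=\min\Big\{\frac{\ell^3}{n},\ \frac{\ell^3}{nm}+\frac{m\ell}{n^3}\Big\}.$$

**Theorem 4.1.** *Let Assumptions 2.1 and 4.1–4.4 hold. If $\chi_n\to0$, then $\mathrm{FDP}\to\alpha$ in probability. If $\chi_n\to\infty$, then $\mathrm{FDP}\to1$ in probability. In both cases $\mathrm{TDP}\to1$ in probability.*

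**Theorem 4.2.** *Under the same assumptions, let $R=1$, $f=f_1$, $v=w*f$ and $\gamma=|\kappa_1(1-2\theta)|/\sqrt{\theta(1-\theta)}$. Put*
$$a_n=\gamma\|f\|_3^3\frac{\ell^{3/2}}{6N^{1/2}},\qquad b_n=\gamma\Big\{\frac{\|v\|_3^3}{\|v\|_2^3}\frac{\ell^{3/2}}{6N^{1/2}}+\frac{\|f\|_3^3}{\|v\|_2}\frac{\ell^{1/2}}{4N^{3/2}}\Big\}.$$
*Then*
$$\mathrm{FDP}=\min\Big\{1,\ \alpha\,\frac{\cosh(a_n+b_n)}{\cosh(a_n-b_n)}\Big\}+o_p(1).$$
*Consequently $\limsup\mathrm{FDR}\le\alpha$ if and only if $\chi_n\to0$.*

**Corollary 4.1 (Phase diagram).** *Under the assumptions of Theorem 4.1, let $p_1\asymp p^\beta$, $\log p\asymp n^\zeta$ and $m\asymp n^\eta$, with $\beta,\zeta\in(0,1)$. In probability, the FDP tends to $\alpha$ if $\zeta<\zeta^*(\eta)$ and to one if $\zeta>\zeta^*(\eta)$, where:*

| Window exponent | Critical exponent $\zeta^*(\eta)$ |
|---|---|
| $0\le\eta\le2$ | $(1+\eta)/3$ |
| $2\le\eta\le8/3$ | $3-\eta$ |
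| $8/3\le\eta\le3$ | $1/3$ |

**Corollary 4.2 (Limit of the original guarantee).** *For every $c_0>0$ there is a sequence of models with $\log p\sim c_0n^{1/3}$ that satisfies every assumption of Theorem 4.1 of SLZ except its dimension condition, and for which fSDA with their estimator $\hat\tau=\arg\max_\tau Q_h(\tau)$ has $\lim\mathrm{FDR}>\alpha$. The limit is one if $c_0$ is large enough.*

The loss at wide windows has a simple repair. Treating the record as circular is an established device in difference-based variance estimation; see Hao, Niu and Xiao (2023).

**Corollary 4.3 (Circular differencing).** *Replace the variance estimate in (2.1) by $\sum_{i\le N}(x_{i+1}-x_i)^2/(2N)$, with $x_{N+1}=x_1$. Then Theorems 3.1, 4.1 and 4.2 hold with the second terms of $d_n$ and $b_n$ deleted and with $\chi_n=\ell^3/(nm)$. The range in Theorem 3.1 becomes $p=o(mn^2)$.*

**Remark 1.** If a half-sample is cut exactly at its midpoint, time reversal makes the null law of (2.1) symmetric. This is why $\theta=1/2$ is excluded. The simulations of SLZ use Gaussian scores and a central change, so they do not display these skewness effects.

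**Remark 2.** Our positive statements assume more about the noise than SLZ do, and we verify Assumption 4.4 for their estimator only in the example of Corollary 4.2. The limits concern these procedures, not all procedures. Permutation methods, such as those of Peng et al. (2026), obtain finite-sample validity by a different route.

## Appendix A. Main Lemmas

Let $(Z_i,Z_i')$, $i\le N$, be i.i.d. centered pairs bounded by $C$, with $\mathbb EZ_1^2=1$. Let the weights $c_i$ sum to zero, satisfy $|c_i|\le CN^{-1/2}$, and be constant on $\{i\le k\}$ and on $\{i>k\}$. Define
$$U=\sum_ic_iZ_i,\qquad U'=\sum_ic_iZ_i',\qquad V=\frac{\sum_{i<N}(Z_{i+1}-Z_i)^2}{2N-2}-1.$$
Fix a smooth bounded function $g$, with bounded derivatives, such that $g(x)=(1+x)^{-1/2}$ for $|x|\le1/2$. Put $T=Ug(V)$ and $Y=T-U$.

McDiarmid's inequality gives $\Pr(|V|>1/2)\le2e^{-cN}$. Since $\log p=o(n)$, with probability tending to one $T$ equals $U/\sqrt{1+V}$ at all null sites and all $k$ simultaneously.

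**Lemma A.1.** *Uniformly in $k$,*
$$\mathbb ET=\frac{(c_1+c_N)\mathbb EZ_1^3}{4N}+O(N^{-2}),\qquad\mathbb ET^2=\Big(1+\frac3N\Big)\sum_ic_i^2+O(N^{-3/2}).$$

Let $\mathbb E_z$ denote expectation under the law with density proportional to $e^{zU'}$.

**Lemma A.2.** *(a) For $0\le z\le N^{1/4}$, we have $|\mathbb E_zY-\mathbb ET|\le C(z+z^3)/N$, and $\|Y\|_{\rm se}\le C(1+z)/\sqrt N$ under the tilted law.*

*(b) For fixed $C_0$, $0\le z\le\sqrt N$ and $|z'|\le C_0z$, we have $\log\mathbb E_ze^{z'(Y-\mathbb ET)}\le C(z^2+z^4)/N$.*

For the remaining lemmas, impose the assumptions of Theorem 4.1. Normalize the CUSUM weights to have $\sum c_i^2=1$, and let $k/N\to\theta$. Replacing $\psi_r$ by $-\psi_r$ leaves $W_j$ unchanged, so we may assume
$$\gamma_r:=\kappa_r(1-2\theta)/\sqrt{\theta(1-\theta)}>0.$$

At a regular site, let $T_r$ be the statistic $T$ of component $r$ in the odd years. Let $S_r$ be the $w$-average of the corresponding even-year statistics, divided by $\|v_r\|_2$, where $v_r=w*f_r$. These $2R$ variables are independent. Set
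$$b_r(x)=\gamma_r\Big\{\frac{\|v_r\|_3^3}{\|v_r\|_2^3}\frac{x^3}{6N^{1/2}}+\frac{\|f_r\|_3^3}{\|v_r\|_2}\frac{x}{4N^{3/2}}\Big\},$$
and let $a_r(x)$ be the same expression with $v_r$ replaced by $f_r$.

The array $v_r$ is nonnegative, has mass $\|f_r\|_1$, and has $O(m)$ nonzero entries of size $O(1/m)$. Hence
$$\|v_r\|_2\asymp\|v_r\|_3^3/\|v_r\|_2^3\asymp m^{-1/2},\qquad\min\{a_r(\sqrt\ell),b_r(\sqrt\ell)\}^2\asymp\chi_n.\tag{A.1}$$

**Lemma A.3.** *Let $\mu=\mathbb ES_r$. For large $n$, $0\le\mu\le C\min\{1,b_r(x)/x\}$ for all $x>0$. Also $S_r-\mu\Rightarrow N(0,1)$, and uniformly in $0\le x\le4\sqrt\ell$,*
$$\log\Pr(\pm S_r\ge x)=\log\bar\Phi(x)\pm b_r(x)+o\{1+b_r(x)\}+O(\mu).\tag{A.2}$$
*The same holds for $T_r$, with $a_r$ in place of $b_r$.*

Multiplying every $W_j$ by the same positive number does not change $\mathcal M$. We choose this number so that, with true eigenfunctions and the truncation $g$, a regular site has statistic
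$$W=\sum_r\pi_rT_rS_r,\qquad\pi_r=\|v_r\|_2/\max_q\|v_q\|_2\in[c,1].$$
The number is at least one. Let $G_\pm(u)=\Pr(\pm W\ge u)$ for a fixed value of $\hat\tau$, and let $\omega=n^{-5}$. For $R=1$, let $\varrho_n(u)$ be (4.2) with $a=a_1(\sqrt u)$ and $b=b_1(\sqrt u)$.

**Lemma A.4.** *(a) Uniformly in $0\le u\le3\ell$, $\log G_\pm(u)=-u+o(\ell)$.*

*(b) Let $\chi_n=O(1)$. Then $G_\pm(u')/G_\pm(u)\to1$ uniformly over $0\le u\le2\ell$ and $|u'-u|\le\omega$. Moreover, $G_+(u_n)/G_-(u_n)\to1$ whenever $0\le u_n=o(\ell)$. If $\chi_n\to0$, this holds for all sequences $0\le u_n\le2\ell$.*

*(c) If $R=1$ and $\chi_n=O(1)$, then $G_+(u)/G_-(u)=\varrho_n(u)+o(1)$ uniformly in $0\le u\le2\ell$.*

*(d) If $\chi_n\to\infty$, then $G_-(\ell/2-\omega)=o\{G_+(\ell/2+\omega)\}$.*

**Lemma A.5.** *There is $\epsilon_n\to0$ such that the following holds with probability tending to one. All but $\epsilon_np_1$ signal sites have $W_j>2\ell$. For all $u>0$, with $G_\pm$ evaluated at $\hat\tau$,*
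$$(1-\epsilon_n)pG_\pm(u+\omega)-\epsilon_np_1\le\#\{j\notin\mathcal A:\pm W_j\ge u\}\le(1+\epsilon_n)pG_\pm(u-\omega)+\epsilon_np_1.$$

## Appendix B. Technical Details

### B.1 Proof of Theorem 3.1

Use Lemma A.1 with $N=n$ and $c_i=n^{-1/2}\{\mathbb I(i\le\tau)-\tau/n\}$. Let $H_{jr}(x)$ be the statistic $T$ at site $j$, component $r$ and $\tau=\lfloor nx\rfloor$. With probability tending to one, $Q_h^{sum}$ equals
$$Q=\sum_r\sum_{j,k}K_{jk}\langle H_{jr},H_{kr}\rangle_{L^2[0,1]}.$$
Write $\bar H_r=\mathbb EH_{jr}$. Since $c_1+c_n=(1-2\tau/n)/\sqrt n$, Lemma A.1 gives
$$\mathbb E\|H_{jr}\|^2=\frac16+\frac1{2n}+O(n^{-3/2}),\qquad\|\bar H_r\|^2=\frac{\kappa_r^2+o(1)}{48n^3}.$$
Also $\mathbb EQ^*=Rp/6$ and $\sigma_*^2:=\operatorname{var}Q^*=R\|\mathbf K\|_F^2/45$. Therefore
$$\mathbb EQ-\mathbb EQ^*=\sigma_*d_n\{1+o(1)\}.$$
The stated order of $d_n$ follows from $cpm\le\|\mathbf K\|_F^2\le\sum K_{jk}\le Cpm$.

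By Donsker's theorem, $\tilde H_{jr}=H_{jr}-\bar H_r$ converges in law in $L^2[0,1]$ to a Brownian bridge. Its norm has bounded eighth moments. We can therefore couple it with $B_{jr}$, independently over $(j,r)$, so that $\mathbb E\|\tilde H_{jr}-B_{jr}\|^4\to0$. In
$$\sum_{j,k}K_{jk}\{\langle\tilde H_{jr},\tilde H_{kr}\rangle-\langle B_{jr},B_{kr}\rangle\},$$
terms with different unordered index pairs are uncorrelated. Its variance is thus $o(\sigma_*^2)$.

The remaining random part of $Q$ is $2\sum_{r,j,k}K_{jk}\langle\bar H_r,\tilde H_{jr}\rangle$. Its variance divided by $\sigma_*^2$ is $O(m/n^3)=O(d_n\sqrt{m/p})=o(d_n)$. Hence
$$(Q-\mathbb EQ^*)/\sigma_*=(Q^*-\mathbb EQ^*)/\sigma_*+d_n+o_p(1+d_n).$$
Finally, $Q^*$ is a weighted sum of independent $\chi_1^2$ variables, with weights $O(m)=o(\sigma_*)$. It is therefore asymptotically normal, and the theorem follows. ∎

### B.2 Proofs of Theorems 4.1 and 4.2

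Work along any sequence of outcomes on which Lemma A.5 holds and $\hat\tau/n\to\theta$. Lemma A.4 applies along every such sequence. We may pass to subsequences, so that either $\chi_n\to\infty$ or $\chi_n=O(1)$.

*Suppose $\chi_n\to\infty$.* By Lemma A.4(a), $pG_+(\ell/2+\omega)/p_1\to\infty$. By part (d), the ratio in (4.1) tends to zero at $u=\ell/2$. Thus $L\le\ell/2$, and the number of false discoveries divided by $p_1$ diverges. So the FDP and TDP tend to one. The ratio (4.2) diverges in this case, in agreement with Theorem 4.2.

*Suppose $\chi_n=O(1)$.* By Lemmas A.4(b) and A.5, uniformly in $0<u\le2\ell$, the ratio in (4.1) is
$$\frac{pG_-(u)\{1+o(1)\}}{pG_+(u)+p_1}+o(1).$$
This tends to one on $(0,1/n]$ and to zero at $3\ell/2$. Hence $1/n\le L\le3\ell/2$, and the TDP tends to one.

The inequality in (4.1) fails at $L-\omega$ and holds somewhere in $[L,L+\omega]$. Lemma A.4(b) then gives
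$$\frac{pG_-(L)}{pG_+(L)+p_1}\to\alpha,\qquad\mathrm{FDP}=\frac{pG_+(L)}{pG_+(L)+p_1}+o(1).\tag{B.1}$$
If $\chi_n\to0$, then $G_+(L)/G_-(L)\to1$. This proves Theorem 4.1.

If $R=1$, then (B.1) and Lemma A.4(c) give $\mathrm{FDP}=\alpha\varrho_n(L)+o(1)$. Take a subsequence with $L/\ell\to x$. Since $pG_-(L)\ge\alpha p_1/2$ eventually, Lemma A.4(a) forces $x\le1$.

- If $x=1$, then $\varrho_n(L)-\varrho_n(\ell)\to0$, by the second form of (4.2).
- If $x<1$, then $pG_+(L)/p_1\to\infty$, so the FDP tends to one. Since $\varrho_n$ is nondecreasing, $\alpha\varrho_n(\ell)\ge1-o(1)$.

In both cases $\mathrm{FDP}=\min\{1,\alpha\varrho_n(\ell)\}+o(1)$. Now $a_1(\sqrt\ell)=a_n+o(1)$ and $b_1(\sqrt\ell)=b_n$, which gives the formula of Theorem 4.2. Its last assertion follows from (A.1) and bounded convergence. ∎

### B.3 Proofs of the corollaries

Corollary 4.1 follows by substituting $\ell\asymp n^\zeta$ and $m\asymp n^\eta$ in $\chi_n$.

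For Corollary 4.2, take $R=1$, $\tau^*=\lfloor n/4\rfloor$, $p=\lceil\exp(c_0n^{1/3})\rceil$ and $p_1=\lfloor p^{2/3}\rfloor$. Fix $h\ge1$ and a smooth symmetric kernel that is positive exactly on the open unit disc. Place all sites on a line. The null sites are $1,\dots,p-p_1$. The signal sites are distinct points of $[-2h,-3h/2]$, with $\delta_j=1$. Let all scores be i.i.d. from a standardized asymmetric two-point law.

Interpolate the scores and the mean by smooth bumps with disjoint supports. This gives a smooth mean and a continuous covariance. The score covariance matrix over the sites is a multiple of the identity. The strict inequality in Assumption 2.4 of SLZ can be met by rescaling one null site, which changes no studentized statistic.

Their moment conditions hold by boundedness. Their signal and dependence conditions hold with $b_p=p_1$ and $l_p=1$. Their bandwidth condition holds because $\delta_j$ is constant on every window. Our Assumptions 2.1 and 4.1–4.3 also hold, with $m\asymp1$.

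It remains to check Assumption 4.4. By Hoeffding's and McDiarmid's inequalities, the following holds with probability tending to one, uniformly in $j$ and $\tau$. At null sites, $\hat\eta_{\tau,1}(\mathbf s_j)=O(\sqrt{\log p})$. At signal sites,
$$\hat\eta_{\tau,1}(\mathbf s_j)=\mp\sqrt n\{F(\tau/n)+o(1)\},\qquad F(x)=\min(x,1/4)-x/4,$$
with a common sign. We have $\sum_{j,k\in\mathcal A}K_{jk}\asymp p^{4/3}$, while the null sites contribute $O(p\log p)$ to $Q_h$. Thus, uniformly in $\tau$,
$$\frac{Q_h(\tau)}{n\sum_{j,k\in\mathcal A}K_{jk}}=F(\tau/n)^2+o_p(1).$$
Hence $\hat\tau/n\to1/4$ in probability. In Theorem 4.2, $a_n$ and $b_n$ converge to positive multiples of $c_0^{3/2}$, which proves the corollary.

For Corollary 4.3, the new $V$ is invariant under cyclic shifts of the indices. Since $\sum c_i=0$, it follows that $\mathbb ET=0$ and $\mathbb EU'V=0$. The calculation of $\mathbb ET^2$ and all the other bounds in Appendix D are unchanged. The preceding proofs therefore apply with $\bar H_r=0$ and $\mu=0$. ∎

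## Appendix C. Additional lemmas

**Lemma C.1 (Feller, 1943).** *Let $S_0$ be a finite sum of independent centered variables, each bounded in absolute value by $\rho$, with $\operatorname{var}S_0=1$. For $0\le y\le c/\rho$,*
$$\Pr(S_0\ge y)=\bar\Phi(y)\exp\{y^3\mathbb ES_0^3/6+O(\rho^2y^4)\}\,[1+O\{\rho(1+y)\}],$$
*with absolute constants.*

We also use three standard facts (Vershynin, 2018, Chapter 2). The sub-exponential norm of a product is at most the product of the sub-Gaussian norms. A centered $X$ satisfies $\log\mathbb Ee^{zX}\le Cz^2\|X\|_{\rm se}^2$ when $|z|\,\|X\|_{\rm se}\le c$. Independent centered variables satisfy $\|\sum X_i\|_{\rm se}^2\le C\sum\|X_i\|_{\rm se}^2$.

## Appendix D. Proofs for the lemmas

### D.1 Proof of Lemma A.1

Put $D_0=\{(Z_1-Z_N)^2-2\}/(2N-2)$, which is centered and $O(1/N)$. The sum $V+D_0$ is invariant under cyclic shifts, so $\mathbb E\{Ug(V+D_0)\}=0$. Taylor's formula gives
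$$\mathbb ET=-\mathbb E\{UD_0g'(V)\}+O(N^{-2}).$$
Let $V'$ be $V$ without the terms involving $Z_1$ or $Z_N$. Replacing $V$ by $V'$ costs $O(N^{-2})$. The centered variable $D_0$ is independent of $(Z_2,\dots,Z_{N-1})$, so
$$\mathbb ET=-\mathbb E\{(c_1Z_1+c_NZ_N)D_0\}\,\mathbb Eg'(V')+O(N^{-2}).$$
The first factor is $(c_1+c_N)\mathbb EZ_1^3/(2N-2)$, and the second is $-1/2+O(N^{-1/2})$. This proves the first formula.

Next, $\mathbb ET^2=\mathbb E\{U^2(1-V+V^2)\}+O(N^{-3/2})$. Let $\sigma^2=\sum c_i^2$ and $k_4=\mathbb EZ_1^4-3$. For symmetric matrices $A,B$,
$$\operatorname{cov}(Z^{\rm T}AZ,Z^{\rm T}BZ)=2\operatorname{tr}(AB)+k_4\sum_iA_{ii}B_{ii}.$$
The weights have only one jump, so this gives
$$\mathbb EU^2V=k_4\sigma^2/N+O(N^{-2}),\qquad\mathbb EV^2=(3+k_4)/N+O(N^{-2}).$$
Also $\mathbb EUV=-\mathbb EUD_0=O(N^{-3/2})$. The joint cumulant of $(U,U,V,V)$ is a sum of $O(N)$ nonzero terms of size $O(N^{-3})$. Thus $\mathbb EU^2V^2=\sigma^2\mathbb EV^2+O(N^{-2})$. The $k_4$ terms cancel, which proves the second formula. ∎

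### D.2 Proof of Lemma A.2

Under the tilted law, the pairs remain independent and bounded. Counting the nonzero terms gives
$$\operatorname{cov}_z(U',U)=O(1),\qquad\operatorname{cum}_z(U',U,V)=O(1/N),\qquad\operatorname{cum}_z(U',U',V)=O(1/N).$$
Differentiating a cumulant in $z$ appends $U'$ to its arguments. At $z=0$ we have $\operatorname{cov}(U',V)=-\mathbb EU'D_0=O(N^{-3/2})$. Integration yields
$$|\mathbb E_zU|\le Cz,\qquad|\operatorname{cov}_z(U',V)|\le\frac{C(1+z)}N,\qquad|\mathbb E_zV|\le\frac{C(1+z^2)}N.\tag{D.1}$$
By Hoeffding's and McDiarmid's inequalities, the centered versions of $U$, $U'$ and $\sqrt NV$ have bounded sub-Gaussian norms. Furthermore,
$$|Y|\le C|U|\min(|V|,1),\qquad Y=-UV/2+O(|U|V^2).$$

(a) For $z\le N^{1/4}$, the first inequality gives the bound on $\|Y\|_{\rm se}$. By (D.1),
$$\operatorname{cov}_z(U',UV)=\operatorname{cum}_z(U',U,V)+\mathbb E_zU\operatorname{cov}_z(U',V)+\mathbb E_zV\operatorname{cov}_z(U',U)$$
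is $O\{(1+z^2)/N\}$. The remainder $O(|U|V^2)$ contributes $O\{(1+z)/N\}$ to $\operatorname{cov}_z(U',Y)$. Integrating $\frac d{dz}\mathbb E_zY=\operatorname{cov}_z(U',Y)$ from $\mathbb E_0Y=\mathbb ET$ proves (a).

(b) For $z\le c_1N^{1/4}$ with $c_1$ small, combine (a) with the exponential bound of Appendix C. For larger $z$, use
$$|z'Y|\le c_2(U-\mathbb E_zU)^2+Cz^2|V|,$$
where $c_2$ may be taken as small as we wish. The Cauchy–Schwarz inequality and (D.1) give $\log\mathbb E_ze^{|z'Y|}\le C+Cz^4/N$. Since $z^4/N\ge c_1^4$ and $|z'\mathbb ET|\le C$, this proves (b). ∎

### D.3 Proof of Lemma A.3

Drop the index $r$. The claim for $T_r$ is the case $m=1$, with $w$ a point mass.

Write $S-\mu=S_0+D$, where $S_0$ is the weighted sum of the statistics $U$ over the window, and $D$ is that of the variables $Y-\mathbb ET$. Then $S_0$ has variance one. It is a sum of independent innovations with coefficients $c_iv(l)/\|v\|_2=O\{(Nm)^{-1/2}\}$. Direct calculation gives
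$$\sum_ic_i^3=c_1+c_N=\frac{1-2k/N}{\sqrt{k(1-k/N)}}.$$
Put $\beta(y)=y^3\mathbb ES_0^3/6$. By Lemma A.1 and (A.1),
$$\beta(y)\asymp\frac{y^3}{\sqrt{Nm}},\qquad\mu\asymp\sqrt{m/N^3},\qquad b(x)=\{\beta(x)+\mu x\}\{1+o(1)\}.$$
This proves the bounds on $\mu$. We now show that, uniformly in $0\le y\le5\sqrt\ell$,
$$\log\Pr\{\pm(S-\mu)\ge y\}=\log\bar\Phi(y)\pm\beta(y)+o\{1+\beta(y)\}.\tag{D.2}$$
We treat the upper sign. The argument does not use the sign of $\beta$, so negating the $c_i$ gives the lower sign.

*Tilting.* Let $\mathbb Q$ have density $e^{yS_0}/M$. Put
$$\varepsilon=y^2/N+y^4/(Nm),\qquad I=-y^2/2+\beta(y).$$
Expanding the cumulant generating functions gives $Me^{-y^2}=e^{I+O(\varepsilon)}$.

Under $\mathbb Q$ the innovations remain independent. The series at any site of the window has the law of Lemma A.2 with $z=y/\sqrt m$. Here $Z_i'$ is the sum of the finitely many innovations entering that site, weighted by the corresponding bounded numbers $\sqrt m\,v(l)/\|v\|_2$.

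The sum $D$ has $O(m)$ terms, with weights $O(m^{-1/2})$. These split into a bounded number of classes of independent terms. Lemma A.2(b) and Hölder's inequality give
$$\log\mathbb E_{\mathbb Q}e^{\pm yD}\le C\varepsilon.\tag{D.3}$$

*Case 1: $y^4\le Nmn^{-\nu/4}$.* Here $z\le N^{1/4}$. By Lemma A.2(a), under $\mathbb Q$,
$$(1+y)\|D\|_{\rm se}\le C(1+y)\Big\{\frac{1+z}{\sqrt N}+\frac{\sqrt m(z+z^3)}N\Big\}\le Cn^{-\nu/8}.$$
Set $\iota=n^{-\nu/16}/(1+y)$. Changing measure,
$$\Pr(S_0+|D|\ge y,\ |D|>\iota)\le Me^{-y^2}\,\mathbb E_{\mathbb Q}\big[e^{y|D|};|D|>\iota\big]\le Ce^{I}\exp(-cn^{\nu/16}).$$
Up to this error, $\Pr(S-\mu\ge y)$ lies between $\Pr(S_0\ge y+\iota)$ and $\Pr(S_0\ge y-\iota)$. Both equal $\bar\Phi(y)e^{\beta(y)+o(1)}$ by Lemma C.1, or by the central limit theorem if $y<\iota$. The error is of smaller order, so (D.2) holds.

*Case 2: $y^4>Nmn^{-\nu/4}$.* Now $\varepsilon+\log n=o(|\beta(y)|)$. By (D.3),
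$$\Pr(S-\mu\ge y)\le Me^{-y^2}\,\mathbb E_{\mathbb Q}e^{yD}\le e^{I+C\varepsilon}.$$
For the lower bound, set $\iota=C_1(\varepsilon+\log n)/y$, which is $o(y)$. Lemma C.1 and (D.3) give
$$\Pr(S_0\ge y+\iota)\ge\exp\{I-C(\varepsilon+\log n)-3y\iota/2\},$$
$$\Pr(S_0\ge y+\iota,\ D<-\iota)\le Me^{-y(y+\iota)}\,\mathbb Q(D<-\iota)\le\exp(I+C\varepsilon-2y\iota).$$
For large $C_1$, the second probability is at most half of the first. Their difference is a lower bound for $\Pr(S-\mu\ge y)$, which proves (D.2).

Asymptotic normality follows from (D.2) at fixed $y$. To obtain (A.2), take $y=x\mp\mu$, using asymptotic normality when this is negative. Then use
$$\log\bar\Phi(x\mp\mu)=\log\bar\Phi(x)\pm x\mu+O(\mu),\qquad\beta(x\mp\mu)=\beta(x)+o\{1+\beta(x)\}.\qquad∎$$

### D.4 Proof of Lemma A.4

Call the $2R$ variables $T_r,S_r$ the coordinates. By (A.2), each coordinate $\xi$ satisfies $\log\Pr(\pm\xi\ge x)=-x^2/2+o(\ell)$ on $[0,4\sqrt\ell]$. Discretizing each $\xi^2/\ell$ on an arbitrarily fine fixed grid, and using independence, gives
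$$\Pr\Big(\tfrac12\sum\xi^2\ge u\Big)\le e^{-u+o(\ell)},\qquad0\le u\le3\ell.\tag{D.4}$$

(a) The upper bound follows from $|W|\le\frac12\sum\xi^2$. For the lower bound, choose $r$ with $\pi_r=1$. Require $T_r\ge\sqrt u$ and $\pm S_r\ge\sqrt u$, and for $q\ne r$ require $T_q\ge0$ and $\pm S_q\ge0$.

(b) Along a subsequence, either all $a_r(\sqrt\ell)$ or all $b_r(\sqrt\ell)$ are bounded. Let $(A_r)$ be the corresponding half of the coordinates. Then $A_r\Rightarrow N(0,1)$, and
$$\Pr(\pm A_r\ge x)=\bar\Phi(x)e^{\pm\phi_r(x)+o(1)},\qquad0\le x\le4\sqrt\ell,\tag{D.5}$$
where $\phi_r$ is $a_r$ or $b_r$, and $\phi_r(x)\le Cx/\sqrt\ell$.

Given the other coordinates, the event $\{\pm W\ge u\}$ is trivial or restricts $A_r$ to a half-line. Suppose that
$$\Pr(A_r\in H)\le\Lambda\Pr(\varsigma A_r\in H)+\varepsilon'$$
for every $r$ and every closed half-line $H$, where $\varsigma$ is a scalar and $\Lambda\ge1$. Replacing one coordinate at a time then gives
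$$\Pr(\pm W\ge u)\le\Lambda^R\{\Pr(\pm\varsigma W\ge u)+R\varepsilon'\}.\tag{D.6}$$
For half-lines containing zero, the required comparisons below follow from $A_r\Rightarrow N(0,1)$. For the others we use (D.5).

For the continuity claim with $u\ge1/n$, take $\varsigma=1+O(n^{-4})$. Cutting off at $3\sqrt\ell$ allows $\Lambda=1+o(1)$ and $\varepsilon'=e^{-4\ell}$, which is negligible by (a). For $u<1/n$, all the probabilities involved tend to $1/2$, because every subsequential limit of $W$ is symmetric and continuous.

For the symmetry claim, take $\varsigma=-1$. If $u\le\rho\ell$ for a fixed $\rho\in(0,1)$, cutting off at $3\sqrt{\rho\ell}$ allows $\Lambda=e^{C\sqrt\rho+o(1)}$ and $\varepsilon'=e^{-4\rho\ell}$. Apply (D.6) and (a), and let $\rho\downarrow0$. If $\chi_n\to0$, choose the half for which $\phi_r(4\sqrt\ell)\to0$. Then $\Lambda=1+o(1)$ and $\varepsilon'=e^{-4\ell}$ serve for all $u\le2\ell$.

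(c) For $u=o(\ell)$ both sides tend to one, so let $u/\ell\to x\in(0,2]$. For signs $\sigma,\sigma'$ put
$$J_{\sigma\sigma'}=\Pr(\sigma T_1>0,\ \sigma'S_1>0,\ |T_1S_1|\ge u).$$
Each of these is $e^{-u+o(\ell)}$. If $|T_1S_1|\ge u$ and $|S_1|/\sqrt u\notin[1-\rho,1+\rho]$, then $(T_1^2+S_1^2)/2\ge(1+c_\rho)u$ for some $c_\rho>0$. By (D.4), this part of each $J_{\sigma\sigma'}$ is negligible.

On the remaining part, condition on $S_1$ and apply (A.2) to $T_1$ at $u/|S_1|$. Letting $\rho\downarrow0$, and then exchanging the two factors, gives
$$J_{+\sigma'}/J_{-\sigma'}=e^{2a+o(1+a)},\qquad J_{\sigma+}/J_{\sigma-}=e^{2b+o(1+b)},$$
where $a=a_1(\sqrt u)$ and $b=b_1(\sqrt u)$. Along a subsequence, $a$ and $b$ converge in $[0,\infty]$ and at least one limit is finite. Substituting in
$$G_+/G_-=(J_{++}+J_{--})/(J_{+-}+J_{-+})$$
gives (4.2).

(d) Let $x_0=\sqrt\ell/(9R)$. All $a_r(x_0)$ and $b_r(x_0)$ diverge. By (A.2), every coordinate satisfies
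$$\Pr(-\xi\ge x)\le o(1)\Pr(\xi\ge x+1/n)+e^{-4\ell},\qquad x\ge x_0,\tag{D.7}$$
$$\Pr(|\xi|\ge x)\le C\Pr(\xi\ge x)+e^{-4\ell},\qquad x\ge0.\tag{D.8}$$

Put $W^{\rm abs}=\sum_r\pi_r|T_rS_r|$. Suppose $-W\ge\ell/2-\omega$ and all coordinates are at most $3\sqrt\ell$ in absolute value. Then $W^{\rm abs}\ge\ell/2-\omega$. Moreover, for some $r$, the variables $T_r$ and $S_r$ have opposite signs and magnitudes at least $x_0$.

Take a union bound over the $2R$ choices of the negative coordinate, and apply (D.7) to it given the others. Increasing its magnitude by $1/n$ increases $W^{\rm abs}$ by at least $cx_0/n\ge2\omega$. Hence
$$G_-(\ell/2-\omega)\le o(1)\Pr(W^{\rm abs}\ge\ell/2+\omega)+Ce^{-4\ell}.$$
Now apply (D.8) to one coordinate at a time. Since $W=W^{\rm abs}$ when all coordinates are nonnegative,
$$\Pr(W^{\rm abs}\ge\ell/2+\omega)\le CG_+(\ell/2+\omega)+Ce^{-4\ell}.$$
The additive errors are negligible by (a). ∎

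### D.5 Proof of Lemma A.5

*Estimated eigenfunctions.* The function $\mu_0$ cancels from every statistic. On each half, the pooled covariance estimate acts on the span of the $\psi_r$. By finite-range dependence and boundedness, its matrix is $\operatorname{diag}(\lambda_r)+O_p(p^{-1/2}+p_1/p)$. The eigenvalues are distinct, so $\|\hat\psi_r-\psi_r\|=O_p(e^{-n^\nu/2})$, up to a sign common to both halves.

With probability tending to one, $|V|\le n^{-\nu/4}$ at every site. Using $\hat\psi_r$ in place of $\psi_r$ therefore changes each $W_j$ by at most a fixed power of $n$ times the eigenfunction error. With probability tending to one, this is less than $\omega$ for every $j$.

*Signals.* With probability tending to one, all noise CUSUMs with $k/N$ near $\theta$ are $O(\sqrt{\log p})$. A bounded shift changes a variance estimate by $O(1/n)$. On each half it adds $-g_n\sqrt N\delta_j$ to the CUSUM vector, where $g_n\asymp1$ is positive and does not depend on $j$. By Assumption 4.3, all but $o(p_1)$ signal sites thus have $W_j\ge cn\|\delta_j\|^2>2\ell$.

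*Null counts.* Fix a value of $\hat\tau$, and use true eigenfunctions and the truncation $g$. There are $p_0\sim p$ regular sites. Each has a statistic distributed as $W$, independent of all but $O(m^2)$ of the others. For a half-line $H$, let $M(H)$ count those statistics that fall in $H$. Then $\operatorname{var}M(H)\le Cm^2\,\mathbb EM(H)$, so
$$\Pr\big[|M(H)-\mathbb EM(H)|>\{\mathbb EM(H)+p_1\}/n\big]\le Cm^2n^2/p_1.$$

Apply this to the open and closed half-lines at the upper and lower quantiles of $W$ of orders $(1+1/n)^{-i}\ge p^{-2}$, $i\ge1$. Do so for each of the fewer than $n$ possible values of $\hat\tau$. This involves $O(n^3)$ events. Since $p_1\ge e^{n^\nu}$, their total probability tends to zero.

Monotonicity between consecutive quantiles extends the estimate to every half-line, with error $O[\{\mathbb EM(H)+p_1\}/n]$. The irregular null sites add $o(p_1)$, and the estimated eigenfunctions shift the threshold by at most $\omega$. ∎
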